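# Doubly Robust Inference in Causal Latent Factor Models with Few Outcomes and Weak Factors

Claude

*Autonomous unpublished manuscript*

**Abstract.** This article studies average treatment effects when $N$ units are observed on $M$ outcomes and confounding operates through low-rank matrices. Abadie, Agarwal, Dwivedi and Shah (2024) obtain a Gaussian limit for a doubly robust estimator when all factors are strong and $M/\sqrt N\to\infty$. We construct an estimator with the same limit when $M\ge C\log N$, whatever the strength of the factors. The noise must be independent across outcomes, or across $C\log N$ known groups of outcomes. The estimator keeps the parametric rate if only the assignments, or only the outcomes, follow a strong factor model. Lower bounds show that the variance and the order $\log N$ are optimal, and that two independent groups are not enough.

## 1. Introduction

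This article asks how many outcomes per unit are needed to remove unobserved confounding, and how visible the confounders must be in those outcomes. We work in the framework of Abadie, Agarwal, Dwivedi and Shah (2024), henceforth AADS, where assignment probabilities and mean potential outcomes form low-rank $N\times M$ matrices. Their main theorem gives a Gaussian limit for a doubly robust estimator when the product of two matrix completion errors is $o_p(N^{-1/2})$. With strong factors of known rank, their algorithm makes each error $O_p(N^{-1/2}+M^{-1/2})$. The limit therefore holds when $M/\sqrt N\to\infty$.

Consider a retailer with ten million customers and a few hundred product categories. Here $M$ is well below $\sqrt N$. Better matrix completion offers little help, because each customer contributes only $M$ observations. In addition, some customer traits may move discounts and purchases too slightly to be recovered from the data.

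We remove both obstacles with one estimator. When the noise is independent across outcomes and $M\ge C\log N$, it has two properties.

1. If both factor models hold, it has the Gaussian limit of AADS. No lower bound on any singular value is needed, and the ranks need not be known.
2. If one model holds with strong factors, it converges at rate $N^{-1/2}$ even when the other matrices have full rank. By comparison, the bounds of AADS need $M$ of order $N$ when only the assignment model holds, and their algorithm has no guarantee when only the outcome model holds.

The cost is a different condition on the noise. AADS need two independent groups of outcomes, with weak dependence inside each. We need order $\log N$ groups, with arbitrary dependence inside each. We prove that under their noise conditions an error of order $1/M$ is unavoidable.

Several literatures are close to this work. Feng (2020) and Deaner, Hsiang and Zeleneev (2025) develop doubly robust inference in nonlinear factor models. They use many fully observed proxies to obtain first-stage errors that vanish polynomially in $N$. Imbens, Kallus and Mao (2021) and Lei and Ross (2023) obtain parametric rates with a fixed number of outcomes. They require rank conditions on the factors and enough observed outcomes in each cohort of interest, whereas here a unit may never be treated. Armstrong, Weidner and Zeleneev (2022) allow weak factors when estimating a regression coefficient.

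In fixed-effects panels, Chernozhukov et al. (2013) show that identified sets can shrink exponentially with the panel length. Dhaene and Weidner (2023), Bonhomme, Jochmans and Weidner (2024), and Beyhum et al. (2026) give bias corrections of high or infinite order for likelihood models. Our correction is in that spirit, but the outcomes have no specified likelihood and the column factors may be impossible to estimate.

We also borrow three devices. Fitting two nuisance quantities on separate data is the double cross-fitting of Newey and Robins (2018). Instrumenting some measurements with others appears in Imbens, Kallus and Mao (2021) and Shi et al. (2021), and principal components serve as instruments in Bai and Ng (2010). Estimating a reciprocal by products of independent unbiased estimates is a known Monte Carlo technique (Booth, 2007).

**Terminology and notation.** Let $[n]=\{1,\dots,n\}$. We write $\|\cdot\|$ for the Euclidean and operator norms, and $\|x\|_{L^q}=(\mathbb E|x|^q)^{1/q}$. The submatrix of $X$ with rows $R$ and columns $B$ is $X_{R,B}$, and a dot stands for all indices. For vectors and factor matrices, a set subscript selects rows. The subGaussian norm of $x$ is $\inf\{t>0:\mathbb Ee^{x^2/t^2}\le2\}$. Positive constants $c,C$ may change between lines. They depend only on the constants $\lambda,\theta_{\max},\sigma_{\max},\nu$ of Section 4.1, and on $\gamma$ when a matrix is assumed strong.

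## 2. Setup

For each unit $i\in[N]$ and measurement $k\in[M]$, the data contain a treatment $a_{i,k}\in\{0,1\}$ and the corresponding potential outcome $y_{i,k}=y_{i,k}^{(a_{i,k})}$.

### 2.1. Sources of stochastic variation

As in AADS,
$$y^{(a)}_{i,k}=\theta^{(a)}_{i,k}+\varepsilon^{(a)}_{i,k},\qquad a_{i,k}=p_{i,k}+\eta_{i,k},$$
where the noise variables have mean zero. The matrices $\Theta^{(a)}=(\theta^{(a)}_{i,k})$ and $P=(p_{i,k})$ are fixed, unknown, and may be related in any way. Let $e^{(a)}_{i,k}=\mathbf 1\{a_{i,k}=a\}$, and collect the means $p^{(a)}_{i,k}=\mathbb Ee^{(a)}_{i,k}$ in the matrix $P^{(a)}$.

### 2.2. Target causal estimand

A measurement $j$ is fixed throughout. The target is
$$\mathrm{ATE}_j=\mu^{(1)}-\mu^{(0)},\qquad \mu^{(a)}=\frac1N\sum_i\theta^{(a)}_{i,j}.$$

## 3. Estimation

### 3.1. Doubly robust (DR) estimator

Given estimates $\hat\theta^{(a)}_i$ of $\theta^{(a)}_{i,j}$ and $\hat\omega^{(a)}_i$ of $1/p^{(a)}_{i,j}$, we use the augmented weighting formula of Robins, Rotnitzky and Zhao (1994):
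$$\widehat{\mathrm{ATE}}_j=\hat\mu^{(1)}-\hat\mu^{(0)},\qquad \hat\mu^{(a)}=\frac1N\sum_i\Big[\hat\theta_i^{(a)}+e^{(a)}_{i,j}\,\hat\omega^{(a)}_i\big(y_{i,j}-\hat\theta^{(a)}_i\big)\Big].\tag{1}$$
An oracle that used the true values in (1) would have error
$$\psi_j=\frac1N\sum_i\bigg[\frac{e^{(1)}_{i,j}\varepsilon^{(1)}_{i,j}}{p^{(1)}_{i,j}}-\frac{e^{(0)}_{i,j}\varepsilon^{(0)}_{i,j}}{p^{(0)}_{i,j}}\bigg].$$
Under the assumptions below, $\psi_j$ has mean zero and variance $\sigma_j^2/N$. The quantity $\sigma_j^2$ and its estimate are
$$\sigma_j^2=\frac1N\sum_{a,i}\frac{\operatorname{Var}\varepsilon^{(a)}_{i,j}}{p^{(a)}_{i,j}},\qquad \hat\sigma_j^2=\frac1N\sum_{a,i}e^{(a)}_{i,j}\big(\hat\omega^{(a)}_i\big)^2\big(y_{i,j}-\hat\theta^{(a)}_i\big)^2.$$

### 3.2. Key building blocks

When the two inputs to (1) come from independent measurements, the bias of (1) is a product of their *biases*. These can be much smaller than their errors.

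In a low-rank matrix, column $j$ is typically a linear combination of a small block of other columns. Applying the same combination to the data of unit $i$ gives a noisy but unbiased copy of its $j$-th mean. For outcomes, we average such copies. For weights, we combine $K$ copies of a probability through
$$S(x_1,\dots,x_K)=(K+1)\int_0^1\prod_{l=1}^K(1-tx_l)\,dt.\tag{2}$$
If the $x_l$ are independent with mean $p$, then $\mathbb ES=\{1-(1-p)^{K+1}\}/p$, whatever their distribution. For binary inputs, $S$ is the classical estimate $(K+1)/(1+\sum_lx_l)$.

The main difficulty is to learn the combinations when factors are weak and some blocks do not span column $j$. The algorithm `Cross-Fitted-IV` of Section 5 does this. In Section 4, the inputs to (1) are always those returned by this algorithm.

## 4. Main Results

### 4.1. Assumptions

**Assumption 1 (Positivity and bounded means).** For all $i,k,a$, we have $p^{(a)}_{i,k}\ge\lambda>0$ and $|\theta^{(a)}_{i,k}|\le\theta_{\max}$.

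**Assumption 2 (Group-independent subGaussian noise).**

(a) There is a known partition of $[M]$ into $L$ groups, each of size at most $2M/L$. The $NL$ vectors $(\varepsilon^{(0)}_{i,k},\varepsilon^{(1)}_{i,k},\eta_{i,k})_{k\in G}$, indexed by units $i$ and groups $G$, are mutually independent.

(b) For every $i,k$, the pair $(\varepsilon^{(0)}_{i,k},\varepsilon^{(1)}_{i,k})$ is independent of $\eta_{i,k}$.

(c) Every $\varepsilon^{(a)}_{i,k}$ has subGaussian norm at most $\sigma_{\max}$.

Independent measurements correspond to $L=M$. Outcomes that share a treatment can be placed in one group. Noise distributions may differ across entries.

**Definition 1 (Incoherent and strong matrices).** Fix an integer $\nu\ge1$ and $\gamma>0$. A matrix $T\in\mathbb R^{N\times M}$ is *incoherent* if $T=UV^\top$ for some $V\in\mathbb R^{M\times d}$ with $V^\top V=MI_d$ whose rows satisfy $\|v_k\|^2\le\nu$. It is *strong* if this factorization can be chosen with $U^\top U\succeq\gamma NI_d$.

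Taking traces gives $d\le\nu$. Incoherence restricts only the row space of $T$, so the nonzero singular values may be arbitrarily small. We call the *assignment model* incoherent, or strong, if both $P^{(0)}$ and $P^{(1)}$ are. The same terms apply to the *outcome model* $(\Theta^{(0)},\Theta^{(1)})$.

Assumptions 6 and 7 of AADS make both models strong for some $\nu,\gamma$ and all large $N,M$. Those assumptions bound the rows of the factor matrices, and bound from below the Gram matrices of their Khatri–Rao products. For two factor matrices with rows $f_k,f'_k$ and unit vectors $x,x'$,
$$\sum_k(f_k^\top x)^2(f_k'^\top x')^2\le \max_k\|f'_k\|^2\sum_k(f_k^\top x)^2.$$
The lower bound therefore passes to each factor matrix.

### 4.2. Non-asymptotic guarantees

Define $\alpha$ according to the assignment model and $\beta$ according to the outcome model:

| Model | $\alpha$ (assignments) | $\beta$ (outcomes) |
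|---|---|---|
| strong | $N^{-1/2}$ | $N^{-1/2}$ |
| incoherent | $N^{-1/2}+(NL)^{-1/4}$ | $N^{-1/4}$ |
| unrestricted | $1$ | $1$ |

The algorithm is not told which case holds. Besides the data, it uses only the groups, $\lambda$ and $\nu$. Its nominal block size is the constant
$$m=\big\lceil\max\{24\nu\log(16\nu),\,2\nu/\lambda\}\big\rceil.$$

**Theorem 1 (Finite Sample Guarantees for DR).** *Suppose Assumptions 1 and 2 hold and $L\ge24m$. Then, in each of the nine cases,*
$$\big\|\widehat{\mathrm{ATE}}_j-\mathrm{ATE}_j-\psi_j\big\|_{L^2}\le C\Big(\alpha\beta+\frac1{\sqrt{NL}}+e^{-cL}\Big).$$
*In particular, the root mean squared error is at most $C(N^{-1/2}+\alpha\beta+e^{-cL})$.*

The proof is in Appendix B. With $L=M$ and both models strong, the remainder is of order $1/N+1/\sqrt{NM}+e^{-cM}$. The corresponding product of errors in AADS is of order $1/N+1/M$.

**Double robustness across models.** Suppose $L\ge C\log N$. If either model is strong, the error is of order $N^{-1/2}$ with no rank restriction on the other. If either model is merely incoherent, the error is at most of order $N^{-1/4}$.

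### 4.3. Asymptotic guarantees

**Theorem 2 (Asymptotic Normality with Few Outcomes and Weak Factors).** *There is a constant $C_0$ with the following property. Consider any sequence of models with $N\to\infty$ that satisfies Assumptions 1 and 2 and these conditions:*

*(C1) The assignment and outcome models are incoherent.*

*(C2) $L\ge C_0\log N$.*

*(C3) $\sigma_j^2$ is bounded away from zero.*

*Then $N\,\mathbb E(\widehat{\mathrm{ATE}}_j-\mathrm{ATE}_j)^2-\sigma_j^2\to0$, $\hat\sigma_j^2-\sigma_j^2\xrightarrow{p}0$, and*
$$\sqrt N\big(\widehat{\mathrm{ATE}}_j-\mathrm{ATE}_j\big)/\hat\sigma_j\xrightarrow{d}\mathcal N(0,1).$$

Appendix B contains the proof. The variance is the one in Theorem 2 of AADS. Because the sequence of models is arbitrary, the resulting confidence intervals are valid uniformly over factor strength.

### 4.4. Lower bounds

For a class of models, let $\mathfrak R$ be the smallest worst-case root mean squared error for $\mathrm{ATE}_j$ over all estimators, including randomized ones.

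**Theorem 3 (Limits of Estimation).** *Let $M\ge8$, $\lambda\le1/4$, $\theta_{\max}\ge1$, $\sigma_{\max}\ge3$, $\nu\ge8$, and let $\gamma$ be at most a small absolute constant. Impose Assumption 1 throughout, and Assumption 2 with $L=M$ in (a)–(c).*

*(a) Fix any $P$ and any nondegenerate Gaussian outcome noise. Over incoherent outcome models, $N\mathfrak R^2\ge\sigma_j^2-C/N$.*

*(b) Over the class in which both models are strong, $\mathfrak R\ge c(N^{-1/2}+4^{-M})$.*

*(c) Over the class with an incoherent assignment model and an unrestricted outcome model, $\mathfrak R\ge c(N^{-1/2}+(NM)^{-1/4})$. The same holds with the two roles exchanged.*

*(d) Over the class in which both models are strong and the noise satisfies Assumptions 2, 5 and 9 of AADS, $\mathfrak R\ge c(N^{-1/2}+1/M)$.*

The proof is in Appendix C. By (a), the variance in Theorem 2 is minimax, including its constant. By (b), the parametric rate is impossible when $M\le(\log N)/3$, so the order in (C2) is sharp.

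Part (c) shows the value of having two models. When factors may be weak and $M=o(N)$, neither model alone permits the parametric rate. Together they do, under (C2). When only the assignment model holds and $M\ge C\log N$, the bound in (c) matches Theorem 1.

Part (d) concerns two independent groups with weak dependence inside each. In that class, the condition $M/\sqrt N\to\infty$ cannot be relaxed to allow $M=o(\sqrt N)$.

## 5. Instrumental Variables with Cross-Fitting

### 5.1. The `Cross-Fitted-IV` algorithm

Let $K=\lfloor L/(24m)\rfloor$. All random splits are independent of each other and of the data.

1. **Split the measurements.** Set aside the group containing $j$. Independently from each other group, draw at most one measurement, choosing each member with probability $L/(2M)$. Send each drawn measurement independently to at most one block. Two *large blocks* $I_1,I_2$ have probability $1/4$ each, and $6K$ *small blocks* have probability $2m/L$ each. Empty any small block with more than $2m$ members. By index, the small blocks form three families $\mathcal A,\mathcal Y,\mathcal J$ of $2K$ blocks each.

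2. **Split the units.** Assign units to $R_0$ or $R_1$ by independent fair coins. Carry out steps 3–6 for each $a,s\in\{0,1\}$, with training set $R=R_{1-s}$.

3. **Instruments for assignments.** For $B\in\mathcal A$, let $X=(e^{(a)}_{i,k})$, $X_1=X_{R,I_1}$ and $X_2=X_{R,I_2}$. Let $\Pi$ project onto the $2\nu$ leading left singular vectors of $X_1^\top X_2$, with $\Pi=I$ if $|I_1|\le2\nu$. Let $\Phi$ project onto the column space of $X_1\Pi$. For $f\in\mathbb R^N$, define the seminorm $|f|_B=\|\Phi f_R\|$.

4. **Instruments for outcomes.** For $B\in\mathcal Y$, let $X=(y^{(a)}_{i,k})$. For $J\in\mathcal J$, let $R(B,J)$ consist of the units in $R$ that have treatment $a$ on all of $B\cup J\cup\{j\}$. Let $\Phi_{B,J}$ project onto the column space of $X_{R(B,J),J}$. Define
$$|f|_B^2=\frac1{2K}\sum_{J\in\mathcal J}\big\|\Phi_{B,J}f_{R(B,J)}\big\|^2.$$

5. **Fit and screen.** For each $B\in\mathcal A\cup\mathcal Y$, with the corresponding $X$, compute
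$$\rho_B=\min_{\|w\|^2\le2\nu/m}\big|X_{\cdot,B}\,w-X_{\cdot,j}\big|_B$$
and the minimizer $\hat w_B$ of least norm. Only observed entries enter this criterion. In each of $\mathcal A$ and $\mathcal Y$, retain the $K$ blocks with the smallest $\rho_B$, breaking ties by index.

6. **Predict.** For $i\in R_s$, write $x_{i,B}=X_{i,B}\hat w_B$. Apply (2) to the $K$ values from the retained blocks of $\mathcal A$, and truncate to $[-16/\lambda,16/\lambda]$. This gives $\hat\omega^{(a)}_i$. Let $\hat\theta^{(a)}_i$ be the average of $x_{i,B}$ over the retained $B\in\mathcal Y$ on which unit $i$ has treatment $a$ throughout. Set it to zero if there is no such block.

The computations consist of singular value decompositions, least squares over balls, and integrals of polynomials. Every feasible $w$ satisfies $\|w\|\le1$ and $\sum_k|w_k|\le2\sqrt\nu$.

### 5.2. Theoretical guarantees for `Cross-Fitted-IV`

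Fix $a$. We drop it from the notation, together with the index $j$, and write $\theta_i,p_i,e_i,\varepsilon_i$. The first result applies to any inputs with the following property.

**Assumption 3 (Separated estimates).** There is a partition $(R_0,R_1)$ of the units that is measurable with respect to each of two $\sigma$-fields $\mathcal F_0,\mathcal F_1$. Given $\mathcal F_s$, the objects $\hat\theta_i$, $\hat\omega_i$ and $(e_i,\varepsilon_i)$, for $i\in R_s$, are mutually independent, and $(e_i,\varepsilon_i)$ has its unconditional law. Also $|\hat\omega_i|\le C$.

For $i\in R_s$, write $\mathbb E_i=\mathbb E[\,\cdot\mid\mathcal F_s]$. Define the bias and error of $\hat\theta$ by
$$\mathcal B_\theta^2=\frac1N\sum_i(\mathbb E_i\hat\theta_i-\theta_i)^2,\qquad \mathcal E_\theta^2=\frac1N\sum_i\mathbb E_i(\hat\theta_i-\theta_i)^2.$$
Define $\mathcal B_\omega$ and $\mathcal E_\omega$ in the same way, with target $1/p_i$.

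**Proposition 1 (Product of Biases).** *Under Assumptions 1–3,*
$$\Big\|\hat\mu-\mu-\frac1N\sum_i\frac{e_i\varepsilon_i}{p_i}\Big\|_{L^2}\le\|\mathcal B_\theta\mathcal B_\omega\|_{L^2}+\frac C{\sqrt N}\big(\|\mathcal E_\theta\|_{L^2}+\|\mathcal E_\omega\|_{L^2}\big).$$

If the estimates are $\mathcal F_s$-measurable, biases equal errors and the product condition of AADS reappears. We instead leave the other measurements of unit $i$ out of $\mathcal F_s$, so that their noise averages out across units.

**Proposition 2 (Guarantees for `Cross-Fitted-IV`).** *Under the conditions of Theorem 1, the algorithm satisfies Assumption 3, and*
$$\|\mathcal B_\omega\|_{L^4}\le C(\alpha+e^{-cL}),\qquad\|\mathcal E_\omega\|_{L^2}\le C(\alpha+L^{-1/2}),$$
$$\|\mathcal B_\theta\|_{L^4}\le C(\beta+e^{-cL}),\qquad\|\mathcal E_\theta\|_{L^2}\le C(\beta+L^{-1/2}).$$

Both propositions are proved in Appendix D.

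## 6. Conclusion

Order $\log N$ independent outcomes are necessary and sufficient for oracle inference in causal latent factor models, and the factors need not be strong. Three questions remain open. First, our constants are conservative, especially in the outcome step, where they involve $\lambda^{-m}$. We make no claim about performance at a given sample size. Second, when only a possibly weak outcome model holds, our upper bound $N^{-1/4}$ does not match the lower bound in Theorem 3(c). Third, when only one model holds, we obtain rates but no limit distribution.

# Appendices

## A. Supporting Concentration Results

We use the matrix Chernoff and Bernstein inequalities (Tropp, 2012, Theorems 1.1 and 1.4). Let $W_l$ be independent symmetric $d\times d$ matrices with $\|W_l\|\le r$, and let $W=\sum_lW_l$.

- If $W_l\succeq0$ and $\mathbb EW\succeq\mu I$, then $\mathbb P\{\lambda_{\min}(W)\le(1-\delta)\mu\}\le de^{-\delta^2\mu/(2r)}$ for $\delta\in[0,1]$.
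- If $\mathbb EW_l=0$ and $\|\sum_l\mathbb EW_l^2\|\le v$, then $\mathbb P\{\lambda_{\max}(W)\ge t\}\le de^{-t^2/(2v+2rt/3)}$ for $t\ge0$.

The letter $Z$ denotes a nonnegative random variable, possibly different at each use, with $\mathbb EZ^q\le C_q$ for all $q\ge1$. Here $C_q$ depends only on $q$ and the model constants. This property is preserved by sums and products of boundedly many terms, and by averages of any number of terms.

**Lemma 1 (Projected noise).** *Let $H$ have $n$ columns and independent mean-zero entries with subGaussian norm at most $C$. Let $\Psi$ be an orthogonal projection of rank at most $r$, independent of $H$. Then $\|\Psi H\|\le Z(\sqrt r+\sqrt n)$.*

*Proof.* Condition on $\Psi$. For unit vectors $x,y$, we have $\mathbb P(|x^\top Hy|>t)\le2e^{-ct^2}$. Take $1/4$-nets of the unit spheres of $\operatorname{range}(\Psi)$ and $\mathbb R^n$, of sizes at most $9^r$ and $9^n$. The norm is at most twice the maximum over the nets. Hence $\mathbb P(\|\Psi H\|>2t)\le2\cdot9^{r+n}e^{-ct^2}$. ∎

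**Lemma 2 (Subsampling units).** *Let $U$ have at most $\nu$ columns and rows with $\|u_i\|\le C$. Let $R$ contain each $i$ independently with probability $\pi_i\ge\pi_0$, a positive constant. Then $U^\top U\preceq(2/\pi_0)U_R^\top U_R+ZI$.*

*Proof.* For $t>0$, put $\tilde u_i=(U^\top U+tI)^{-1/2}u_i$. Then $\|\tilde u_i\|^2\le C/t$ and $\sum_i\tilde u_i\tilde u_i^\top\preceq I$. Apply matrix Bernstein to $(\pi_i-\mathbf 1\{i\in R\})\tilde u_i\tilde u_i^\top$, with $r=v=C/t$. With probability at least $1-\nu e^{-ct}$,
$$U_R^\top U_R\succeq\pi_0U^\top U-\tfrac{\pi_0}2(U^\top U+tI).$$
The smallest admissible $Z$ therefore satisfies $\mathbb P(Z>t)\le\nu e^{-ct}$. ∎

**Lemma 3 (Stable reciprocal).** *Let $p\in[\lambda,1]$. Let $x_1,\dots,x_K$ be independent, with $|x_l|\le C$, $\operatorname{Var}x_l\le\lambda/4$ and $\mathbb Ex_l=p+d_l$. Put $D^2=K^{-1}\sum_ld_l^2$, and let $\omega$ be $S(x)$ truncated to $[-16/\lambda,16/\lambda]$. Then*
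$$|\mathbb E\omega-1/p|\le C(D+e^{-cK}),\qquad\mathbb E(\omega-1/p)^2\le C(D^2+1/K).$$

*Proof.* Since $\omega$ is bounded, we may assume $D\le\lambda/16$. Let $\phi(x)=x-x^2/2$, so that $\phi\le1/2$ and $\phi(p)\ge\lambda/2$. For $t\in[0,1]$ we have $(1-tx)^2\le1-2t\phi(x)$. Thus any bounded random or constant $x$ satisfies
$$\mathbb E(1-tx)^2\le e^{-2t\mathbb E\phi(x)}.\tag{A.1}$$
Expanding $\phi$ around $p$ gives
$$\frac1K\sum_l\mathbb E\phi(x_l)\ge\frac\lambda2-D-\frac{D^2}2-\frac\lambda8\ge\frac\lambda4.$$
For every $l$, it follows that
$$\prod_{l'\ne l}\mathbb E(1-tx_{l'})^2\le e^{1-tK\lambda/2}.\tag{A.2}$$
The same bound holds with $x_{l'}$ replaced by the constant $p+hd_{l'}$, for any $h\in[0,1]$.

By independence, $\mathbb ES=S(p+d_1,\dots,p+d_K)$. By (A.2), the derivative of $h\mapsto S(p+hd_1,\dots,p+hd_K)$ is bounded in absolute value by
$$CK\sum_l|d_l|\int_0^\infty te^{-tK\lambda/4}dt\le CD.$$
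The value at $h=0$ is $\{1-(1-p)^{K+1}\}/p$. Hence $|\mathbb ES-1/p|\le C(D+e^{-cK})$.

The Efron–Stein inequality and (A.2) give $\operatorname{Var}\prod_l(1-tx_l)\le CKt^2e^{-tK\lambda/2}$. By Minkowski's inequality,
$$(\operatorname{Var}S)^{1/2}\le CK^{3/2}\int_0^\infty te^{-tK\lambda/4}dt\le CK^{-1/2}.$$
Truncation cannot increase the distance to $1/p$, which proves the second claim.

Finally, Hoeffding's inequality gives $K^{-1}\sum_l\phi(x_l)\ge\lambda/8$ with probability at least $1-e^{-cK}$. On this event, (A.1) applied to the realized values gives $|S|\le8(K+1)/(K\lambda)\le16/\lambda$, so $\omega=S$. Therefore $\mathbb E|S-\omega|\le\|S\|_{L^2}e^{-cK/2}\le Ce^{-cK/2}$, and the first claim follows. ∎

## B. Proofs of Theorems 1 and 2

### B.1. Proof of Theorem 1: Finite Sample Guarantees for DR

Apply Propositions 1 and 2 to each arm, using $\|\mathcal B_\theta\mathcal B_\omega\|_{L^2}\le\|\mathcal B_\theta\|_{L^4}\|\mathcal B_\omega\|_{L^4}$. The remainder has norm at most
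$$C(\alpha+e^{-cL})(\beta+e^{-cL})+CN^{-1/2}(\alpha+\beta+L^{-1/2}).$$
The first claim follows because $\alpha,\beta\in[N^{-1/2},2]$. The second follows from $\mathbb E\psi_j^2=\sigma_j^2/N\le C/N$. ∎

### B.2. Proof of Theorem 2: Asymptotic Normality

Take $C_0=1/c$, with $c$ from Theorem 1. Under (C1) and (C2),
$$\sqrt N\,\big\|\widehat{\mathrm{ATE}}_j-\mathrm{ATE}_j-\psi_j\big\|_{L^2}\le C(N^{-1/4}+L^{-1/4})\to0.$$
This proves the statement on mean squared error. The summands of $\psi_j$ are independent and centered, with bounded third moments. Lyapunov's theorem and (C3) give $\sqrt N\psi_j/\sigma_j\xrightarrow{d}\mathcal N(0,1)$.

Let $\tilde\sigma_j^2$ be $\hat\sigma_j^2$ evaluated at the true inputs. It has mean $\sigma_j^2$ and variance at most $C/N$. In each arm,
$$e_i\hat\omega_i(y_{i,j}-\hat\theta_i)-e_i\varepsilon_i/p_i=e_i\varepsilon_i(\hat\omega_i-1/p_i)-e_i\hat\omega_i(\hat\theta_i-\theta_i).$$
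The triangle inequality in $\mathbb R^{2N}$ and Proposition 2 give
$$\mathbb E(\hat\sigma_j-\tilde\sigma_j)^2\le C\sum_a\mathbb E(\mathcal E_\theta^2+\mathcal E_\omega^2)\to0.$$
Thus $\hat\sigma_j^2$ is consistent, and Slutsky's theorem completes the proof. ∎

## C. Proof of Theorem 3: Limits of Estimation

### C.1. Part (a)

Let $g^{(a)}_i=\operatorname{Var}(\varepsilon^{(a)}_{i,j})/p^{(a)}_{i,j}$. Let $v_k=1$ for $k\ne j$ and $v_j=t\in[-1,1]$. Set
$$\Theta^{(1)}=c_0g^{(1)}v^\top,\qquad\Theta^{(0)}=-c_0g^{(0)}v^\top,$$
with a constant $c_0$ small enough for Assumption 1. Both matrices are incoherent.

Here $\mathrm{ATE}_j=c_0\sigma_j^2t$, and the Fisher information for $t$ is $I=c_0^2N\sigma_j^2$. The van Trees inequality (Gill and Levit, 1995), with prior density $\cos^2(\pi t/2)$, bounds the Bayes squared error for $t$ below by $1/(I+\pi^2)$. Therefore
$$\mathfrak R^2\ge\frac{c_0^2\sigma_j^4}{c_0^2N\sigma_j^2+\pi^2}\ge\frac{\sigma_j^2}N-\frac{\pi^2}{c_0^2N^2}.$$
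With $p_{i,k}=1/2$, independent standard Gaussian noise and $c_0=1/2$, this family lies in every class in (b)–(d). The first inequality then gives $\mathfrak R\ge cN^{-1/2}$ for each of those classes.

### C.2. A common reduction

In the remaining parts, $y^{(0)}_{i,k}=1$ and $y^{(1)}_{i,k}\in\{-1,1\}$. An observed cell has *parameters* $(p,q)$ if it is untreated, treated with outcome $1$, or treated with outcome $-1$, with probabilities
$$1-p,\qquad(p+q)/2,\qquad(p-q)/2.$$
Such a cell has $\theta^{(1)}=q/p$.

Consider two priors, each of which draws the units independently from a common law and lies in the class with probability at least $1-4/N$. Suppose that the two laws of the data are within total variation distance $1/2$, and that the prior means $\tau_0,\tau_1$ of $\mathrm{ATE}_j$ differ by $\Delta$. We claim that
$$\mathfrak R\ge c(N^{-1/2}+\Delta).\tag{A.3}$$
We may restrict attention to estimators $\hat\tau\in[-2,0]$. Since $(\hat\tau-\tau_0)^2+(\hat\tau-\tau_1)^2\ge\Delta^2/2$, one of the priors has $\|\hat\tau-\tau_b\|_{L^2}\ge\Delta/\sqrt8$. Under either prior, $\|\mathrm{ATE}_j-\tau_b\|_{L^2}\le N^{-1/2}$. Models outside the class contribute at most $16/N$ to the squared risk. Hence $\mathfrak R\ge\Delta/3-5N^{-1/2}$. Together with $\mathfrak R\ge cN^{-1/2}$, this proves (A.3).

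### C.3. Part (b)

We match moments, as in Cai and Low (2011). Draw $\varphi_i\in[0,\pi]$ from one of the two densities $\{1\pm\cos((M+1)\varphi)\}/\pi$. Give all cells of unit $i$ the parameters $(1/2+\cos(\varphi_i)/4,\,1/4)$. All four matrices are constant along rows, with entries at least $1/4$, so they are strong.

The probability of any observed row is a polynomial of degree at most $M$ in $\cos\varphi_i$. It is orthogonal to $\cos((M+1)\varphi)$, so the two laws of the data coincide. On the other hand, $\theta^{(1)}_{i,j}=1/(2+\cos\varphi_i)$, and
$$\frac1\pi\int_0^\pi\frac{\cos n\varphi}{2+\cos\varphi}\,d\varphi=\frac{(\sqrt3-2)^n}{\sqrt3}.$$
Thus $\Delta\ge4^{-M-1}$, and (A.3) applies.

### C.4. Part (c)

Fix signs $v_k$ for $k\ne j$, with each sign used at least $M/4$ times. The two priors have $v_j=1$ and $v_j=-1$. Each unit draws a uniform sign $s$. Let $0<\delta\le1/8$.

For the first class, let cell $k$ have $p=1/2+\delta sv_k$, with $q=s/4$ if $k=j$ and $q=0$ otherwise. The rows of $P^{(a)}$ are constant on the two sign classes, so the assignment model is incoherent. The prior mean of $\theta^{(1)}_{i,j}$ is $-\delta v_j/(1-4\delta^2)$.

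For the second class, let $\theta^{(1)}_{i,k}=\delta v_k(s-1/2)$, which is incoherent. Take $p=1/2+s/4$ if $k=j$ and $p=1/2$ otherwise. Cell $j$ then has $q=3\delta sv_j/8$, and the prior mean of $\theta^{(1)}_{i,j}$ is $-\delta v_j/2$.

In both cases $\Delta\ge\delta$, and all cell probabilities are at least $1/16$. Given $s$, let $F_s$ be the law of the cells other than $j$, and $G_{s,v_j}$ the law of cell $j$. Then $G_{s,+}-G_{s,-}=s\delta g$ for a fixed bounded $g\in\mathbb R^3$. The row laws $Q_\pm=\frac12\sum_sF_s\otimes G_{s,\pm}$ satisfy
$$Q_+-Q_-=\tfrac\delta2(F_+-F_-)\otimes g,\qquad Q_-\ge(F_++F_-)/32$$
pointwise. Consequently,
$$\chi^2(Q_+,Q_-)\le C\delta^2\sum\frac{(F_+-F_-)^2}{F_++F_-}\le C\delta^2\sum\big(\sqrt{F_+}-\sqrt{F_-}\big)^2\le CM\delta^4.$$
The last step uses subadditivity of squared Hellinger distance over cells, whose probabilities differ by $O(\delta)$. The Kullback–Leibler divergence for $N$ rows is at most $CNM\delta^4$. Take $\delta=c(NM)^{-1/4}$, and apply Pinsker's inequality and (A.3).

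### C.5. Part (d)

Split $[M]$ into halves $\mathcal C_0,\mathcal C_1$. Fix signs $v_k$ so that each sign occurs at least $M/8$ times in each half. Each unit draws two uniform signs $s_0,s_1$ that disagree with probability $1/M$. Given these signs, its cells are independent, and cell $k\in\mathcal C_h$ has parameters $(1/2+s_hv_k/4,\,1/4)$.

Prior $b\in\{0,1\}$ treats $s_b$ as a fixed characteristic of the unit and $s_{1-b}$ as noise. The two priors give the same law of the data. Under prior $b$,
$$p_{i,k}=\frac12+\frac{r_ks_bv_k}4,\qquad\theta^{(1)}_{i,k}=\frac1{2+r_ks_bv_k},$$
where $r_k=1$ on $\mathcal C_b$ and $r_k=1-2/M$ on the other half. In untreated cells, let $y^{(1)}_{i,k}$ be an independent sign with mean $\theta^{(1)}_{i,k}$.

We check the noise conditions of AADS. In each cell, $y^{(1)}_{i,k}$ is bounded, is independent of $a_{i,k}$, and has a law determined by its mean. Units are independent, and so are the two halves of each unit. This gives their Assumptions 2, 5 and 9(c). Given $s_b$, the sign $s_{1-b}$ is constant except with probability $1/M$. Bounded functions of two distinct observed cells therefore have covariance $O(1/M)$. Sums of absolute covariances along a row are thus bounded, as the rest of their Assumption 9 requires.

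Next we check that both models are strong. The matrix $\Theta^{(0)}$ is all ones. Each of the other three has two possible rows, both constant on the four classes defined by half and sign. Its row space thus has leverage scores at most $8/M$. Take two columns from the same half with opposite signs. On these columns the two rows form a matrix $\left(\begin{smallmatrix}x&y\\y&x\end{smallmatrix}\right)$ with $x,y>0$ and $|x-y|\ge1/4$. There are at least $M/8$ disjoint pairs of such columns. By Chebyshev's inequality, each row type occurs at least $N/4$ times with probability at least $1-4/N$. On that event, both nonzero singular values are at least an absolute constant times $\sqrt{NM}$.

The prior mean of $\theta^{(1)}_{i,j}$ is $2/(4-r_j^2)$. Hence $\Delta\ge\{1-(1-2/M)^2\}/6\ge1/(3M)$, and (A.3) finishes the proof. ∎

## D. Proofs of Propositions 1 and 2

### D.1. Proof of Proposition 1: Product of Biases

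The quantity to be bounded is $N^{-1}\sum_i\xi_i$, where
$$\xi_i=(\hat\theta_i-\theta_i)(1-e_i\hat\omega_i)+e_i\varepsilon_i(\hat\omega_i-1/p_i).$$
Assumptions 2 and 3 give
$$\mathbb E_i\xi_i=-p_i(\mathbb E_i\hat\theta_i-\theta_i)(\mathbb E_i\hat\omega_i-1/p_i).$$
By Cauchy–Schwarz, $|N^{-1}\sum_i\mathbb E_i\xi_i|\le\mathcal B_\theta\mathcal B_\omega$. Given $\mathcal F_s$, the $\xi_i$ with $i\in R_s$ are independent, so
$$\mathbb E\Big(\sum_{i\in R_s}(\xi_i-\mathbb E_i\xi_i)\Big)^2\le\mathbb E\sum_{i\in R_s}\mathbb E_i\xi_i^2\le CN\,\mathbb E(\mathcal E_\theta^2+\mathcal E_\omega^2).$$
The triangle inequality over $s\in\{0,1\}$ completes the proof. ∎

### D.2. Proof of Proposition 2: Guarantees for `Cross-Fitted-IV`

Let $\mathcal F_s$ be generated by the random splits and the data of the units in $R_{1-s}$. The drawn measurements and $j$ lie in distinct groups. Given the splits, all cells in these columns are therefore independent. By Assumption 2(b), their outcome noises are also jointly independent of their treatments. Given $\mathcal F_s$, the objects $\hat\omega_i$, $\hat\theta_i$ and $(e_i,\varepsilon_i)$ depend on disjoint sets of cells. This proves Assumption 3.

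Fix $s$. In what follows, $X$ is the matrix of step 3 or step 4 of the algorithm, $T=\mathbb EX$, and $H=X-T$. Note that $K\ge L/(48m)$.

#### D.2.1. Reduction to the fitted combinations

For the retained blocks of the relevant family, put
$$d_{i,B}=T_{i,B}\hat w_B-T_{i,j},\qquad D_i^2=\frac1K\sum_{B\text{ retained}}d_{i,B}^2.$$
We always have $|d_{i,B}|\le C$. We claim that, for $i\in R_s$ and given $\mathcal F_s$, each of $\hat\omega_i$ and $\hat\theta_i$ satisfies
$$|\text{bias}|\le C(D_i+e^{-cL}),\qquad\text{mean squared error}\le C(D_i^2+1/L).\tag{A.4}$$

For $\hat\omega_i$, the $x_{i,B}$ are independent and bounded by $2\sqrt\nu$. They have means $p_i+d_{i,B}$ and variances at most $\nu/(2m)\le\lambda/4$. Lemma 3 gives (A.4).

For $\hat\theta_i$, each retained block enters the average independently with probability at least $\lambda^{2m}$. These events are independent of the $x_{i,B}$, which are themselves independent with means $\theta_i+d_{i,B}$ and bounded variances. Condition on the set of blocks that enter. With probability at least $1-e^{-cK}$, it has at least $\lambda^{2m}K/2$ members. The conditional bias is then at most $CD_i$ and the conditional variance at most $C/K$. Otherwise the conditional mean squared error is at most $C$. This proves (A.4).

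Since $D_i\le C$, (A.4) settles the unrestricted cases. From now on, let $T=UV^\top$ be as in Definition 1. Its unit factors satisfy $\|u_i\|^2=\|T_{i,\cdot}\|^2/M\le C$. Define
$$\Lambda=1+\sqrt{N/L}\ \text{ for assignments},\qquad\Lambda=\sqrt N\ \text{ for outcomes}.$$
Let $\Lambda_*=1$ in the strong case and $\Lambda_*=\Lambda$ otherwise. Then $\sqrt{\Lambda_*/N}$ is at most $\alpha$ for assignments and at most $\beta$ for outcomes.

By (A.4) and $D_i\le C$, it remains to show that
$$\sum_{i\in[N]}D_i^2\le Z\Lambda_*\tag{A.5}$$
outside an event of probability at most $Ce^{-cL}$.

#### D.2.2. Most blocks span the factor space

Before any block is emptied, a measurement outside the group of $j$ enters a given block with probability $n/M$. Here $n=m$ for small blocks and $n=L/8$ for large ones. At that stage, $V_B^\top V_B$ is a sum over groups of independent positive semidefinite matrices of norm at most $\nu$. Its mean is at least $n(1-2\nu/L)I\succeq(3n/4)I$.

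Call a block *regular* if $V_B^\top V_B\succeq(n/2)I$. By matrix Chernoff, this fails before emptying with probability at most $\nu e^{-n/(24\nu)}$. A small block is emptied with probability at most $e^{-m/3}$. By the choice of $m$, each small block ends up regular with probability at least $7/8$.

Changing the draw from one group affects at most two blocks. By the bounded differences inequality, each family has at least $3K/2$ regular blocks except with probability $e^{-K^2/(32L)}$. Thus, with probability at least $1-Ce^{-cL}$, this holds for all three families and both large blocks are regular. We condition on such a split of the measurements.

For a regular block $B$ and any $b\in\mathbb R^d$, the vector $z=V_B(V_B^\top V_B)^{-1}b$ satisfies
$$T_{\cdot,B}\,z=Ub,\qquad\|z\|^2\le2\|b\|^2/n.\tag{A.6}$$

#### D.2.3. The instruments control prediction error at any factor strength

We show that, for each $B$ in the relevant family and simultaneously for all $\|b\|\le3\nu$,
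$$\|Ub\|^2\le Z\Lambda_*\big(1+|Ub|_B^2\big).\tag{A.7}$$

We first give a sufficient condition. Let $R'$ be a random set of units to which Lemma 2 applies, and let $\Phi'$ be an orthogonal projection. Suppose that for every $b$, with $f=U_{R'}b$, there is $\tilde f\in\operatorname{range}(\Phi')$ such that
$$|\langle\tilde f-f,f\rangle|\le Z\sqrt\Lambda\,\|b\|\|f\|,\qquad\|\tilde f-f\|\le Z\Lambda\|b\|,\tag{A.8}$$
where $Z$ does not depend on $b$. Put $x=\|\Phi'f\|$. Since $\langle\tilde f,f\rangle\le\|\tilde f\|x$,
$$\|f\|^2\le\big(Z\sqrt\Lambda\|b\|+x\big)\|f\|+Z\Lambda\|b\|x.$$
Solving this quadratic inequality and applying Lemma 2 gives
$$\|Ub\|^2\le Z\big\{x^2+\Lambda\|b\|(\|b\|+x)\big\}.$$
For $\|b\|\le3\nu$, the right side is at most $Z\Lambda(1+x^2)$. In the strong case, $\Lambda\|b\|\le2\sqrt N\|b\|\le C\|Ub\|$, so $\|Ub\|^2\le Zx^2+Z(1+x)\|Ub\|$. In both cases,
$$\|Ub\|^2\le Z\Lambda_*\big(1+\|\Phi'U_{R'}b\|^2\big)\qquad\text{for all }\|b\|\le3\nu.\tag{A.9}$$

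We now verify (A.8) for the two kinds of instruments. In each case, $\Psi$ denotes the projection onto the column space of $U_{R'}$, which has rank at most $\nu$.

*Assignments.* Take $R'=R$ and $\Phi'=\Phi$, and write $X_h=T_h+H_h$ for $h=1,2$. Since $|I_h|\le L$, Lemma 1 gives
$$\|\Psi H_h\|\le Z\sqrt L,\qquad\|H_1\|\le Z\sqrt L\,\Lambda,\qquad g:=\|H_1^\top H_2\|\le ZL\Lambda.$$
For the last bound, apply the lemma to $H_2$ and the projection onto the column space of $H_1$.

Let $G=X_1^\top X_2$. The matrix $G-H_1^\top H_2=T_1^\top X_2+H_1^\top T_2$ has rank at most $2\nu$. Hence $\|(I-\Pi)G\|\le g$.

Let $z$ be a unit vector with $\Pi z=0$, and put $t=T_1z$. Since $\|V_{I_1}^\top z\|\le\sqrt{\nu L}$, (A.6) provides $z'$ with $T_2z'=t$ and $\|z'\|\le4\sqrt\nu$. Expanding,
$$z^\top Gz'=\|t\|^2+\langle t,H_1z+H_2z'\rangle+z^\top H_1^\top H_2z'.$$
The left side is at most $g\|z'\|$ in absolute value, and $\Psi t=t$. Therefore $\|t\|^2\le Cg+Z\sqrt L\|t\|$, uniformly in $z$. It follows that
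$$\|T_1(I-\Pi)\|\le Z\sqrt{L\Lambda}.$$

Given $b$, use (A.6) to write $f=T_1z$ for a new vector $z$ with $\|z\|\le4\|b\|/\sqrt L$. Take $\tilde f=X_1\Pi z$, so that
$$\tilde f-f=-T_1(I-\Pi)z+H_1\Pi z.$$
The bounds on $\|T_1(I-\Pi)\|$ and $\|\Psi H_1\|$ give the first part of (A.8). The bounds on $\|T_1(I-\Pi)\|$ and $\|H_1\|$ give the second. For this choice of $R'$ and $\Phi'$, (A.9) is exactly (A.7).

*Outcomes.* Fix $B\in\mathcal Y$ and a regular $J\in\mathcal J$. Take $R'=R(B,J)$ and $\Phi'=\Phi_{B,J}$. The set $R'$ contains each unit independently with probability at least $\lambda^{4m+1}/2$. It is independent of the outcome noise in the columns used.

By (A.6), $f=T_{R',J}z$ with $\|z\|\le\|b\|$. Take $\tilde f=X_{R',J}z$, so that $\tilde f-f=H_{R',J}z$. Lemma 1 gives $\|\Psi H_{R',J}\|\le Z$ and $\|H_{R',J}\|\le Z\sqrt N$. This proves (A.8), so (A.9) holds for each regular $J$.

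Take square roots in (A.9) and average over the regular $J$, of which there are at least $3K/2$. Cauchy–Schwarz then yields (A.7).

#### D.2.4. Screening

For each block $B$ in the family, let
$$\zeta_B=\sum_{k\in B\cup\{j\}}|H_{\cdot,k}|_B.$$
The projections that define $|\cdot|_B$ have rank at most $2m$. Given the sets of units on which they act, they are independent of these noise columns. Lemma 1 and $|B|\le2m$ imply $\zeta_B\le Z$.

Every feasible $w$ satisfies
$$X_{\cdot,B}w-X_{\cdot,j}=U(V_B^\top w-v_j)+(H_{\cdot,B}w-H_{\cdot,j}),$$
and the last term has seminorm at most $\zeta_B$. If $B$ is regular, (A.6) with $b=v_j$ gives a feasible $w$ for which the first term vanishes. Thus $\rho_B\le\zeta_B$ for every regular block.

At least $K/2$ regular blocks are not retained. Each has a criterion value at least as large as that of any retained block. Every retained $B$, whether regular or not, therefore satisfies
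$$\rho_B\le\bar\zeta:=\frac2K\sum_{B'}\zeta_{B'}\le Z,$$
where the sum runs over the whole family.

Put $\hat b_B=V_B^\top\hat w_B-v_j$. Then $\|\hat b_B\|\le3\nu$ and $(U\hat b_B)_i=d_{i,B}$. For retained $B$, the decomposition above gives $|U\hat b_B|_B\le\bar\zeta+\zeta_B$. Writing $Z_B$ for the variable in (A.7),
$$\sum_iD_i^2=\frac1K\sum_{B\text{ retained}}\|U\hat b_B\|^2\le\frac{\Lambda_*}K\sum_{B}Z_B\big\{1+(\bar\zeta+\zeta_B)^2\big\}\le Z\Lambda_*.$$
The last sum runs over all $2K$ blocks, so its moment bounds do not depend on which blocks were retained. This proves (A.5) and the proposition. ∎
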